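\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\defeq}{\overset{\text{\tiny def}}{=}}

\begin{document}

\title{The Exact Capacity of Two-Bit Segmented Channels\\ with Frequent Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The segmented deletion and duplication channel is studied for blocks of two
bits. Each block loses a bit with probability $p$ or has a bit duplicated with
probability $q$, and the receiver is not told where the blocks begin. The
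capacity is determined exactly in two regimes: $q=0$ with $p\ge 0.9$, and
$p+q=1$ with $p\ge 0.98$. It is given by the root of one explicit equation. In
these regimes the blocks $00$ and $11$ suffice to achieve capacity, and no
input that uses $01$ and $10$ a positive fraction of the time achieves it. The
main step is a lower bound, in terms of the output runlengths, on the entropy
of the output of a fixed input word.
\end{abstract}

\section{Introduction}
The segmented deletion and duplication channel cuts its input into blocks of
$\ell$ bits and acts on them independently. A uniformly chosen bit of a block
is deleted with probability $p$ or duplicated with probability $q$. Otherwise
the block is left intact. The receiver observes the concatenation of the
results.

This paper is about $\ell=2$. We call the blocks $00$ and $11$
\emph{constant}, and the blocks $01$ and $10$ \emph{mixed}. Up to
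complementation, the channel acts as follows:
\begin{itemize}
\item $00$ becomes $0$, $00$, or $000$ with probabilities $p$, $1-p-q$, and $q$;
\item $01$ becomes $0$ or $1$ with probability $p/2$ each, becomes $001$ or
$011$ with probability $q/2$ each, and otherwise stays $01$.
\end{itemize}
Write $\Yb(X^{2s})$ for the output produced by $s$ input blocks. By
Dobrushin's theorem \cite{Dob}, the capacity in bits per input bit is
\begin{align}\label{eq:dob}
C=\lim_{s\to\infty}\frac{1}{2s\ln 2}\max_{X^{2s}}I(X^{2s};\Yb(X^{2s}))\,.
\end{align}
Entropies and mutual informations are in nats throughout.

The segmented model is due to Liu and Mitzenmacher \cite{LM}, and zero-error
codes for it are given in \cite{LM,AVG}. Wang, Duman, and Aktas \cite{WDA}
bounded its Shannon capacity for $q=0$ by supplying side information.
Mirghasemi and Tchamkerten \cite{MT} added duplications. They studied the
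capacity $C_{SI}$ when the receiver learns the error type $E$ of each block,
which for $\ell=2$ satisfies
\begin{align}\label{eq:SI}
C_{SI}-\frac{H(E)}{2\ln 2}\le C\le C_{SI}\,.
\end{align}
Their bounds are asymptotically tight for long blocks. For $\ell=2$ and $q=0$,
the case plotted in \cite[Fig.~4]{MT}, they are far apart. At $p=0.9$, for
instance, \eqref{eq:SI} only places $C$ between $0.265$ and $0.501$. For
$\ell=1$ and $q=0$, which is the i.i.d.\ deletion channel, there are
expansions \cite{KM} and close numerical bounds \cite{Pap}, but no exact
formula.

More is known about \emph{sticky} channels, which never destroy a run.
Mitzenmacher \cite[Theorem~2.1]{Mit} expressed their capacity as a capacity
per unit cost (see also \cite[Theorem~1]{Kov}). Cheraghchi and Ribeiro
\cite{CR} gave sharp analytical upper bounds. Recently Kova\v{c}evi\'c
\cite{Kov} and Bouette, Pearson, Con, and Ribeiro \cite{BPCR} found the exact
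capacity of certain sticky channels. These results rest on the one-to-one
correspondence between input runs and output runs. Our channel has no such
correspondence, since $00\,10\,00$ can be received as $000$.

The channel does become sticky if the transmitter uses only constant blocks.
Let $S_k$ be the length of the output of $k$ blocks. Mitzenmacher's theorem
states that the capacity under this restriction is
\begin{align}\label{eq:const}
C_{\mathrm{const}}=\frac{1}{2\ln 2}\sup_{L}\frac{I(L;S_L)}{\E L}\,,
\end{align}
where $L$ ranges over positive integer random variables of finite mean.
Clearly $C_{\mathrm{const}}\le C$.

We ask whether this restriction can be lossless when $p<1$. It is not enough
to note that mixed blocks are noisy. With side information and $q=0$, the
optimal input uses them for every $p<1$ (see Section~\ref{sec:main}). Without
side information, a mixed block between two long runs acts as half a block
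added to each, and most of its noise is hidden by the fluctuations of the runs.

We prove that nevertheless $C=C_{\mathrm{const}}$ when $q=0$ and $p\ge0.9$,
and when $p+q=1$ and $p\ge0.98$, and we evaluate this capacity. We know of no
earlier exact Shannon capacity for a segmented channel with $0<p<1$.

As for notation, $r_1(\yb),r_2(\yb),\dots$ are the runlengths of a word $\yb$
and $|\yb|$ is its length. We write $\log$ for the base $2$ logarithm and
$h(t)=-t\ln t-(1-t)\ln(1-t)$.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves
them. Two lemmas on the binomial distribution are proved in the appendix.

\section{Main Results}\label{sec:main}
We treat the two regimes together by means of a parameter $d$:
\begin{align}
d&=1:\quad q=0,\quad 0.9\le p<1\,;\tag{R1}\label{R1}\\
d&=2:\quad q=1-p,\quad 0.98\le p<1\,.\tag{R2}\label{R2}
\end{align}
Let $\eps\defeq1-p$. A block yields one bit with probability $p$ and $1+d$
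bits with probability $\eps$. Hence $S_k=k+dN_k$, where $N_k$ is binomial with
parameters $k$ and $\eps$, and
\[
\E z^{S_k}=A(z)^k,\qquad A(z)\defeq pz+\eps z^{1+d}\,.
\]
Let $\alpha$ be the inverse of $A$ on $[0,1]$. For $0<u<1$ and $r\ge0$ define
\begin{align*}
g(u)&\defeq\frac{1}{|\ln(1-u)|}-\sum_{c\in\{p,\eps\}}
\frac{\ind\{u<c\}}{|\ln(1-u/c)|}\,,\\
\gamma(r)&\defeq\int_0^1\frac{1-\alpha(1-u)^r}{u}\,g(u)\dd u\,.
\end{align*}
Lemma~\ref{lem:gamma} below implies $0<\gamma(r)\le\ln(r+1)$ for integers
$r\ge1$. There is therefore a unique $\lambda\in(1,2)$ with
\begin{align}\label{eq:lambda}
\sum_{r=1}^\infty e^{-\gamma(r)}\lambda^{-r}=1\,.
\end{align}
Finally, set
\[
Q(r)\defeq e^{-\gamma(r)}\lambda^{-r},\qquad
\Gamma(\yb)\defeq\sum_j\gamma(r_j(\yb))\,,
\]
and let $H_k\defeq H(S_k)$ and $D_k\defeq H_{k+1}-H_k$. The numbers $D_k$ are
positive and decreasing.

The function $\gamma$ is built, by the method of \cite{CR}, so that
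$\E\gamma(S_k)=H_k$. Consequently $H(\Yb(\xb))=\E\,\Gamma(\Yb(\xb))$ whenever
all blocks of $\xb$ are constant. Our main step shows that this identity
survives as an inequality when runs can vanish and merge.

\begin{proposition}\label{prop:entropy}
Assume \eqref{R1} or \eqref{R2}. Let $\xb$ be any input whose first and last
blocks are constant, and let $\M$ be the set of indices of its mixed blocks.
For $i\in\M$, let $n_i\ge0$ be the number of consecutive constant blocks
immediately before block $i$. Then
\[
H(\Yb(\xb))\ge\E\,\Gamma(\Yb(\xb))+\frac1{50}\sum_{i\in\M}D_{n_i}\,.
\]
\end{proposition}

This gives an upper bound on $C$. The next statement shows that constant
blocks attain it.

\begin{proposition}\label{prop:pos}
Assume \eqref{R1} or \eqref{R2}. The triangular system
\begin{align}\label{eq:P}
\sum_{k=1}^rP(k)\Pr(S_k=r)=Q(r),\qquad r\ge1,
\end{align}
defines a probability distribution $P$ with $P(k)>0$ for all $k\ge1$.
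\end{proposition}

Distributions like $Q$ are used in \cite{CR} only for upper bounds, and are
reported there not to be valid channel outputs. Proposition~\ref{prop:pos}
shows that $Q$ is a valid output in our range of $\eps$.

\begin{theorem}\label{thm:main}
Assume \eqref{R1} or \eqref{R2}.
\begin{itemize}
\item[i.] With $\lambda$ given by \eqref{eq:lambda},
\begin{align}\label{eq:main}
C=\frac{2-p+q}{2}\,\log\lambda\,.
\end{align}
\item[ii.] $C=C_{\mathrm{const}}$, and the supremum in \eqref{eq:const} is
attained when $L$ has distribution $P$.
\item[iii.] If a sequence of inputs satisfies
$I(X^{2s};\Yb(X^{2s}))/(2s\ln2)\to C$, then its fraction of mixed blocks tends
to $0$ in probability.
\end{itemize}
\end{theorem}

For $p=0.9$ and $q=0$, numerical evaluation gives $\lambda\simeq1.59$ and
$C\simeq0.370$. Each bound in \eqref{eq:SI} is thus off by more than $0.1$.

Part iii contrasts with the channel with side information. For $q=0$, a
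complement-symmetric block that is mixed with probability $m$ carries
$1-pm+\eps h(m)/\ln2$ bits over that channel. The maximum is at
$m=1/(1+2^{p/\eps})$, which is positive.

Some restriction on $p$ is necessary. For $q=0$, taking $m=1/2$ in
\eqref{eq:SI} gives $C>1/2\ge C_{\mathrm{const}}$ when $p\le0.19$. We do not
claim that the thresholds $0.9$ and $0.98$ are optimal, and our proof does not
cover $0<q<1-p$.

\subsection*{Asymptotics}
Theorem~\ref{thm:main} describes the capacity near $p=1$, where it is not
monotone in the way one might expect: a channel that deletes slightly less
often is worse.

\begin{corollary}\label{cor}
\begin{itemize}
\item[i.] Under \eqref{R1} or \eqref{R2} we have $C<1/2$, whereas $C=1/2$ for
$p=1$.
\item[ii.] As $\eps\to0$ in either regime,
\[
C=\frac{1+\eps\log\eps+(K+d-\log e)\,\eps}{2}+O(\eps^2\log^2\eps),
\]
where $K=\sum_{r\ge1}2^{-r-1}r\log r\simeq1.2885$.
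\end{itemize}
\end{corollary}

The constant $K$ is the one in \cite{KM,MT}. For $d=1$ the numerator is the
known expansion of the capacity of the i.i.d.\ duplication channel \cite{RA},
as part ii of the theorem requires.

\section{Proofs}\label{sec:proofs}
We assume \eqref{R1} or \eqref{R2} throughout, and we use the following two
lemmas.

\begin{lemma}\label{lem:gamma}
\begin{itemize}
\item[i.] The sequence $(D_k)_{k\ge0}$ is positive and decreasing, and
$D_k\le1/(k+1)$. Moreover $D_0=h(\eps)$ and
\[
D_1=h(\eps)-\eps p\ln4,\qquad D_2=h(\eps)-\eps p\ln\tfrac{27}{4}\,.
\]
\item[ii.] The function $\gamma$ is increasing and concave, $\gamma(0)=0$, and
for every integer $k\ge0$,
\begin{gather*}
\E\gamma(S_k)=H_k,\qquad\E[\gamma(S_k+1)-\gamma(S_k)]\le D_k,\\
H_k/(1+d\eps)\le\gamma(k)\le H_k\,.
\end{gather*}
\item[iii.] There is a random variable $T\in(0,1]$ with
$\E T^r=e^{-\gamma(r)}$ for all $r>0$.
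\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:shift}
Assume \eqref{R1}. Let $k\ge0$, and let $\xi$ be a nonnegative integer random
variable, independent of $S_k$, with $0.45\le\Pr(\xi\ge1)\le0.55$. Then
\[
I(\ind\{\xi\ge1\};S_k+\xi)\ge1.4\,D_k\,.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:entropy}}
Put $a\defeq p/2$ and $b\defeq1-a=a+\eps$. Then $0.45\le a<0.5<b\le0.55$,
$h(a)\ge0.688$, and $D_0\le0.3251$.

\subsubsection{Reduction to one block}
Let $Z_i$ be the output of block $i$, so that $\Yb=Z_1\cdots Z_s$, and let
$Z_\M=(Z_i)_{i\in\M}$. The value of $Z_\M$ determines the number of runs of
$\Yb$ and their symbols. It also determines the run into which each constant
block, and each bit of $Z_\M$, falls. Say that run $j$ receives $k_j$ constant
blocks and $m_j$ bits of $Z_\M$. Given $Z_\M$, the runlengths are independent
and distributed as $m_j+S_{k_j}$. Therefore
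\begin{align*}
H(\Yb|Z_\M)&=\E\sum_jH_{k_j}\,,\\
\E\,\Gamma(\Yb)&\le\E\sum_j(H_{k_j}+m_jD_{k_j})\,,
\end{align*}
where the inequality follows from Lemma~\ref{lem:gamma}.ii and the concavity
of $\gamma$.

Charge $D_{k_j}$ to each bit of $Z_\M$ that falls in run $j$, and let $c_i$ be
the expected total charge of the bits of $Z_i$. We obtain
\[
H(\Yb)-\E\,\Gamma(\Yb)\ge I(Z_\M;\Yb)-\sum_{i\in\M}c_i\,.
\]

We expand $I(Z_\M;\Yb)$ by the chain rule twice, once from each end, and
average. For $i\in\M$, let $Z_{<i}$ and $Z_{>i}$ be the outputs of the
\emph{mixed} blocks to the left and to the right of $i$. Define
\[
I_i\defeq I(Z_i;\Yb|Z_{<i}),\qquad I_i'\defeq I(Z_i;\Yb|Z_{>i})\,.
\]
Both $\sum_iI_i$ and $\sum_iI_i'$ equal $I(Z_\M;\Yb)$. So it suffices to prove
that, for each $i\in\M$,
\begin{align}\label{eq:local}
G_i\defeq I_i+I_i'-2c_i\ge0.04\,D_{n_i}\,.
\end{align}
In particular it suffices to show $G_i\ge0.014$.

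\subsubsection{What the receiver observes}
Fix $i\in\M$ and write $Z=Z_i$. The variable $Z_{<i}$ determines the number
$j$ of runs of the prefix $Z_1\cdots Z_{i-1}$. For the last run of this
prefix, it determines the symbol $\sigma$, the number $\kappa$ of constant
blocks, and the number $m$ of bits from mixed blocks. Hence
$R\defeq r_j(\Yb)-m$ is a function of $(\Yb,Z_{<i})$. Given $Z_{<i}$,
\begin{align}\label{eq:R}
R=S_\kappa+\xi\,,
\end{align}
where $\xi\ge0$ is the number of leading $\sigma$'s of $Z_i\cdots Z_s$, and
$S_\kappa$ is independent of $(Z,\xi)$.

Define $\kappa'$, $R'$, and $\xi'$ in the same way from the right, using
$Z_{>i}$. The variables $Z_{<i}$, $Z$, and $Z_{>i}$ are independent, hence so
are $\kappa$, $Z$, and $\kappa'$. We need three facts, each of which has a
mirror image.

(F1) \emph{If block $i-1$ is mixed, then $\Pr(\kappa=0)\ge b$ and
$I_i\ge b\,h(a)$.} Indeed, $\kappa=0$ unless $Z_{i-1}$ is a single bit equal
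to the last bit of $Z_{i-2}$, and this has probability $a$. When $\kappa=0$ we
have $R=\xi$, so $(\Yb,Z_{<i})$ determines the word $Z_i\cdots Z_s$. Its first
bit is a function of $Z$ with entropy $h(a)$.

(F2) \emph{If block $i-1$ is constant, then the least value of $\kappa$ lies
in $[1,n_i]$ and has probability at least $a$.} Indeed, $\kappa$ is at least
the number of consecutive blocks $\sigma\sigma$ that end at position $i-1$.
Equality holds if no block precedes them, or if the output of the preceding
block ends in $1-\sigma$. The latter event has probability at least $a$.

(F3) \emph{Under \eqref{R1}, if $Z^{(1)}$ is the first bit of $Z$, then}
\[
I_i\ge I(Z^{(1)};\Yb|Z_{<i})\ge1.4\,\E D_\kappa\,.
\]
Indeed, $\xi\ge1$ exactly when $Z^{(1)}=\sigma$, which has probability $a$ or
$b$. Apply Lemma~\ref{lem:shift} to \eqref{eq:R}.

The quantity $G_i$ is unchanged if $\xb$ is complemented or reversed. We use
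this to shorten the list of cases.

\subsubsection{Regime \eqref{R1}}
Here $Z$ equals $0$ or $1$ with probability $a$ each, and equals the input
block with probability $\eps$. Note that $h(a)-2D_0\ge0.037$ and that
\begin{align}\label{eq:eta}
\eta\defeq H(Z|Z^{(1)})=b\,h(\eps/b)\ge\eps\ln5.5\ge4\eps D_0\,.
\end{align}

\emph{Case 1: both neighbors of block $i$ are mixed.} We have
$c_i\le\E|Z|\,D_0=2bD_0$. By (F1) on both sides,
$G_i\ge2b(h(a)-2D_0)\ge0.037$.

\emph{Case 2: the left neighbor is mixed and the right neighbor is $00$.} A
final $0$ of $Z$ is charged at most $D_{\kappa'}$, and any other bit at most
$D_0$. By (F3), $I_i'\ge2b\,\E D_{\kappa'}$.

If block $i$ is $10$, then $c_i\le bD_0+b\,\E D_{\kappa'}$, and
$I_i\ge b\,h(a)$ by (F1).

If block $i$ is $01$, then $c_i\le(b+\eps)D_0+a\,\E D_{\kappa'}$. The word
$Z_i\cdots Z_s$ starts with $00$, $10$, or $01$ according as $Z$ is $0$, $1$,
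or $01$. So $Z$ is fully revealed when $\kappa=0$, and by \eqref{eq:eta},
\[
I_i\ge b\,(h(a)+\eta)\ge b\,h(a)+2\eps D_0\,.
\]
For both blocks, $G_i\ge b(h(a)-2D_0)\ge0.018$.

\emph{Case 3: the left neighbor is $00$ and the right neighbor is $11$.} If
block $i$ is $01$, then $c_i=b(\E D_\kappa+\E D_{\kappa'})$. If it is $10$,
then $c_i=a(\E D_\kappa+\E D_{\kappa'})+2\eps D_0$.

For the block $10$ we can improve (F3). Given $Z^{(1)}=1$, we have
$r_{j+1}(\Yb)=1$ if $Z=10$ and $r_{j+1}(\Yb)\ge2$ if $Z=1$. Thus
$I(Z;\Yb|Z^{(1)},Z_{<i})=\eta$, and by \eqref{eq:eta},
\[
I_i\ge1.4\,\E D_\kappa+4\eps D_0\,.
\]
For both blocks, (F3), the bound $2b\le1.1$, and (F2) now give
\[
G_i\ge0.3\,(\E D_\kappa+\E D_{\kappa'})\ge0.3\,aD_{n_i}\ge0.04\,D_{n_i}\,.
\]
The neighbors $11$ and $00$ are handled by complementation.

\emph{Case 4: both neighbors are $00$.} By reversal we may assume that block
$i$ is $10$. Since $\kappa,\kappa'\ge1$, we have
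$c_i\le aD_2+bD_0+\eps D_1$. By Lemma~\ref{lem:gamma}.i,
\begin{align}
2c_i&\le(2+\eps)h(\eps)-\eps p\big(\eps\ln4+p\ln\tfrac{27}4\big)\nonumber\\
&\le2.1\,h(\eps)-1.67\,\eps\le0.516\,.\label{eq:cost}
\end{align}
The last step holds because $2.1\,h(\eps)-1.67\,\eps$ increases on $(0,0.1]$.

The two neighboring runs merge exactly when $Z=0$. We show that a merger is
detected from the side that has fewer constant blocks. Let
\begin{gather*}
B=\ind\{Z=0\},\\
W=\ind\{R>2\kappa\},\qquad W'=\ind\{R'>2\kappa'+1\}\,.
\end{gather*}
If $B=0$, then $\xi=0$ and $\xi'\le1$, so $W=W'=0$. If $B=1$, then $R$ and
$R'$ are both at least $\kappa+\kappa'+1$. In that event $W=1$ when
$\kappa'\ge\kappa$, and $W'=1$ when $\kappa>\kappa'$.

So, given $Z_{<i}$, the channel from $B$ to $W$ is a Z-channel. The same holds
for $B$ and $W'$ given $Z_{>i}$. A Z-channel that detects $B=1$ with
probability $t$ has mutual information
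\[
f(t)=h(at)-a\,h(t)\,.
\]
Being a mutual information, $f$ is convex in $t$ and concave in $a$. It is
nondecreasing in $t$ because it is convex and $f\ge0=f(0)$. Therefore
$I_i+I_i'\ge\E f(\tau)+\E f(\tau')$, where
\[
\tau=\Pr(\kappa'\ge\kappa\,|\,\kappa),\qquad
\tau'=\Pr(\kappa>\kappa'\,|\,\kappa')\,.
\]

We have $\E\tau+\E\tau'=1$. If the least value of $\kappa$ is at most that of
$\kappa'$, then $\Pr(\tau=1)\ge0.45$ by (F2). Otherwise
$\Pr(\tau'=1)\ge0.45$. Add the distributions of $\tau$ and $\tau'$, and remove
mass $0.45$ at the point $1$. What remains has mass $1.55$ and first moment
$0.55$, so Jensen's inequality yields
\[
I_i+I_i'\ge0.45\,f(1)+1.55\,f(11/31)\,.
\]
The right-hand side is concave in $a$. It exceeds $0.536$ at $a=0.45$ and
$0.532$ at $a=0.5$. With \eqref{eq:cost}, this gives $G_i\ge0.016$.

\subsubsection{Regime \eqref{R2}}
Now $a\ge0.49$ and $D_0\le0.0981$, so that
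$2c_i\le2(1+2\eps)D_0\le0.205$.

\emph{Case 1: some neighbor is mixed.} By (F1), $I_i+I_i'\ge b\,h(a)\ge0.34$,
so $G_i\ge0.13$.

\emph{Case 2: the neighbors are $00$ and $11$, in this order.} Then $\xi$ is a
function of $Z$, equal to $1$ if $Z=0$ and to $0$ if $Z=1$. Since
$S_\kappa\equiv\kappa\pmod2$, equation \eqref{eq:R} reveals the parity of
$\xi$. Hence $I_i\ge h(a)$ and $G_i\ge0.48$.

\emph{Case 3: both neighbors are $00$.} The output $Z=0$ is charged at most
$D_2$. Arguing as for \eqref{eq:cost},
\begin{align*}
2c_i&\le2(1+2\eps)D_0-p(D_0-D_2)\\
&\le2.08\,h(\eps)-1.8\,\eps\le0.168\,.
\end{align*}
Let $B=\ind\{Z=0\}$, $W=\ind\{R>2\kappa\}$, and $W'=\ind\{R'>2\kappa'\}$. If
$B=1$, then $R,R'\ge\kappa+\kappa'+1$, so $W+W'\ge1$. On the other hand,
$\E[\xi|B=0]\le3\eps/(2b)\le3\eps$. Markov's inequality for
$R-\kappa=2N_\kappa+\xi$ gives
\[
\Pr(W=1|B=0,\kappa)\le\frac{(2\kappa+3)\eps}{\kappa+1}\le0.05\,,
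\]
and the same bound holds for $W'$.

Let $\Delta=\Pr(W=1|B=1)-\Pr(W=1|B=0)$, and define $\Delta'$ likewise. We have
shown that $\Delta+\Delta'\ge0.9$. Since $B$ is independent of $Z_{<i}$,
Pinsker's inequality gives
\[
I_i\ge I(B;W|Z_{<i})\ge I(B;W)\ge2ab\,\Delta^2\,.
\]
Similarly $I_i'\ge2ab\,\Delta'^2$. Hence $I_i+I_i'\ge0.81\,ab\ge0.202$ and
$G_i\ge0.03$.

This proves \eqref{eq:local} in all cases.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:pos}}
System \eqref{eq:P} says that $\sum_kP(k)A(z)^k=\hat Q(z)$ as formal power
series, where $\hat Q(z)=\sum_rQ(r)z^r$. By Lagrange inversion, $kP(k)$ is the
residue at $0$ of $\hat Q'(z)A(z)^{-k}$.

Let $V=\lambda/T$, with $T$ as in Lemma~\ref{lem:gamma}.iii. Then
$Q(r)=\E V^{-r}$, so $\hat Q(z)=\E[z/(V-z)]$ for $|z|<1$. Thus
\[
kP(k)=\E\operatorname*{Res}_{z=0}F_V(z),\qquad
F_v(z)\defeq\frac{v}{(v-z)^2A(z)^k}\,.
\]
Define a region $\Omega$ and constants $\rho$, $\omega$ by
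\begin{align*}
d=1:&\ \ \Omega=\{\operatorname{Re}z>-\rho\},\ \
\rho=\tfrac{p}{2\eps},\ \ \omega=\eps\rho^2;\\
d=2:&\ \ \Omega=\{|\operatorname{Im}z|<\rho\},\ \
\rho=\sqrt{\tfrac{p}{3\eps}},\ \ \omega=2\eps\rho^3.
\end{align*}
For $v>1$, the only poles of $F_v$ in the closure of $\Omega$ are $0$ and $v$,
and $F_v(z)=O(|z|^{-4})$ at infinity. Hence
\begin{align}\label{eq:res}
\operatorname*{Res}_{z=0}F_v=\frac{kvA'(v)}{A(v)^{k+1}}
+\frac1{2\pi\mathrm i}\int_{\partial\Omega}F_v(z)\dd z\,.
\end{align}
We claim that the last term has modulus at most $2^{-1/d}\omega^{-k}$.

For $d=1$ and $z=-\rho+\mathrm it$, we have
$|A(z)|=\eps(\rho^2+t^2)\ge\omega$. The modulus is at most
\[
\frac{\omega^{-k}}{2\pi}\int_{-\infty}^\infty
\frac{v\dd t}{(v+\rho)^2+t^2}\le\frac{\omega^{-k}}2\,.
\]

For $d=2$ and $z=t\pm\mathrm i\rho$, we have
\[
|A(z)|=\eps|z||z^2+3\rho^2|\ge\eps|z|(t^2+2\rho^2)\ge\omega\,.
\]
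Also $|v-z|^2\ge2v(|z|-t)=2v\rho^2/(|z|+t)$. The two boundary lines together
contribute at most
\[
\frac{\omega^{1-k}}{\pi}\int_{-\infty}^\infty
\frac{1+t/|z|}{2\eps\rho^2(t^2+2\rho^2)}\dd t=\frac{\omega^{-k}}{\sqrt2}\,,
\]
since the odd part of the integrand integrates to zero. This proves the claim.

For the first term of \eqref{eq:res}, use $vA'(v)\ge A(v)$ and
$A(V)\le A(\lambda)T^{-(1+d)}$. Its expectation at $v=V$ is then at least
$kA(\lambda)^{-k}e^{-\gamma((1+d)k)}$. By Lemma~\ref{lem:gamma},
\[
\gamma((1+d)k)\le H_{1+d}+\sum_{n=d+2}^{(1+d)k}\frac1n\le(1+d)h(\eps)+\ln k.
\]
Altogether,
\[
kP(k)\ge e^{-(1+d)h(\eps)}A(\lambda)^{-k}-2^{-1/d}\omega^{-k}\,.
\]
We have $2h(0.1)<\ln2$ and $3h(0.02)<\frac12\ln2$. So $P(k)>0$ follows once we
check that $A(\lambda)\le\omega$.
\begin{itemize}
\item If $d=2$, then $A(\lambda)\le A(2)\le2.12$ and $\omega\ge2.6$.
\item If $d=1$ and $\eps\le0.09$, then $A(\lambda)\le A(2)\le2.18$ and
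$\omega\ge2.3$.
\item If $d=1$ and $0.09<\eps\le0.1$, then $\gamma(r)\ge h(0.09)/1.1\ge0.275$
for all $r\ge1$. By \eqref{eq:lambda}, $\lambda\le1+e^{-0.275}\le1.76$. Hence
$A(\lambda)\le1.9$, while $\omega\ge2.025$.
\end{itemize}
Finally, summing \eqref{eq:P} over $r$ gives
$\sum_kP(k)=1$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
Note that $2-p+q=1+d\eps$ in both regimes.

\subsubsection{Lower bound}
Let $L$ have distribution $P$. Then $S_L$ has distribution $Q$, so
$(1+d\eps)\E L=\E S_L<\infty$. By Lemma~\ref{lem:gamma}.ii,
\begin{align*}
I(L;S_L)&=\E[S_L\ln\lambda+\gamma(S_L)]-\E H_L\\
&=(1+d\eps)\,\E L\,\ln\lambda\,.
\end{align*}
By \eqref{eq:const}, $C\ge C_{\mathrm{const}}\ge\frac12(1+d\eps)\log\lambda$.

\subsubsection{Upper bound}
We use the dual bound, as in \cite{AG,CR}, but on whole output words. Let $X$
be any random input of $s$ blocks. Add a block $00$ at each end, and let
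$\tilde\Yb$ be the resulting output. The word $\Yb(X)$ is determined by
$\tilde\Yb$ and the output lengths of the two added blocks. Hence
\[
I(X;\Yb(X))\le I(X;\tilde\Yb)+2\ln2\,.
\]

Give each word $\yb$ the weight
$\prod_jQ(r_j(\yb))=\lambda^{-|\yb|}e^{-\Gamma(\yb)}$. The words with any
given positive number of runs have total weight $2$, and $\tilde\Yb$ has at
most $2s+4$ runs. By Gibbs' inequality,
\[
H(\tilde\Yb)\le\E|\tilde\Yb|\ln\lambda+\E\,\Gamma(\tilde\Yb)+\ln(4s+8)\,,
\]
where $\E|\tilde\Yb|=(s+2)(1+d\eps)$. Now subtract $H(\tilde\Yb|X)$ and apply
Proposition~\ref{prop:entropy} to each padded input. We get
\begin{align}
I(X;\Yb(X))\le{}&s(1+d\eps)\ln\lambda+O(\ln s)\nonumber\\
&-\frac1{50}\,\E\sum_{i\in\M}D_{n_i}\,,\label{eq:conv}
\end{align}
uniformly in $X$. With \eqref{eq:dob} and the lower bound, this proves parts i
and ii.

\subsubsection{Part iii}
Fix $\delta>0$, and suppose that $|\M|\ge\delta s$. Since $\sum_in_i\le s$, at
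least $\delta s/2$ indices $i\in\M$ have $n_i\le2/\delta$. So the term
subtracted in \eqref{eq:conv} is at least
\[
\Pr(|\M|\ge\delta s)\cdot\frac{\delta s}{100}\,D_{\lfloor2/\delta\rfloor}\,.
\]
If the information rate tends to $C$, this quantity is $o(s)$. Hence
$\Pr(|\M|\ge\delta s)\to0$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}
\begin{itemize}
\item[i.] Let $L$ have distribution $P$. Both $L=1$ and $L=1+d$ can produce
$S_L=1+d$, so $I(L;S_L)<H(L)$. Also $H(L)\le\E L\,\ln2$, by Gibbs' inequality
with weights $2^{-k}$. Theorem~\ref{thm:main}.ii gives $C<1/2$. For $p=1$ the
output has exactly $s$ bits and constant blocks are received without error, so
$C=1/2$.

\item[ii.] Write $h=h(\eps)$, and note that $\eps\le h$. We have
$H_r=rh-\E\ln\binom r{N_r}$, and
\[
0\le n\ln r-\ln\tbinom rn\le n(n-1)\ln r
\]
for $0\le n\le r$. Also $0\le H_r-\gamma(r)\le2\eps rh$ by
Lemma~\ref{lem:gamma}.ii. Hence $\beta_r\defeq rh-\gamma(r)$ lies in $[0,rh]$
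and equals $\eps r\ln r+O(h^2r^3)$, uniformly in $r$. It follows that
\[
e^{\beta_r}=1+\eps r\ln r+O(h^2r^3e^{rh})\,.
\]
With $\mu=\lambda e^h$, equation \eqref{eq:lambda} reads
$\sum_re^{\beta_r}\mu^{-r}=1$, which forces $\mu\ge2$. As $e^h<1.4$, the error
terms are summable, and
\[
\frac1{\mu-1}+\eps\sum_{r\ge1}\mu^{-r}r\ln r=1+O(h^2)\,.
\]
This gives first $\mu=2+O(\eps)$, and then $\log\mu=1+K\eps+O(h^2)$.
Substitute $\log\lambda=\log\mu-h/\ln2$ in \eqref{eq:main}, and use
$h/\ln2=\eps\log(e/\eps)+O(\eps^2)$.\hfill$\blacksquare$
\end{itemize}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gamma}]
Integral representations of the binomial entropy go back to Knessl \cite{Kne}.
We derive the one we need.

i. Let $B$ be Bernoulli with parameter $\eps$ and independent of $N_k$. Since
$H_k=H(N_k)$,
\begin{align}\label{eq:Dinfo}
D_k=I(B;N_k+B)\,.
\end{align}
Given $N_k+B=n$, the variable $B$ is Bernoulli with parameter $n/(k+1)$.
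Bounding relative entropy by the $\chi^2$ divergence gives
\[
D_k\le\frac{\operatorname{Var}(N_{k+1})}{(k+1)^2\eps p}=\frac1{k+1}\,.
\]

The identity $H_k=kh(\eps)-\E\ln\binom k{N_k}$ yields the stated values of
$D_0$, $D_1$, and $D_2$. It also yields
\begin{align*}
D_k={}&h(\eps)-\ln(k+1)\\
&+\eps\,\E\ln(N_k+1)+p\,\E\ln(k-N_k+1)\,.
\end{align*}
Apply Frullani's formula
\[
\ln(n+1)=\int_0^1\frac{1-(1-t)^n}{|\ln(1-t)|}\dd t
\]
to the three logarithms. Use $\E(1-t)^{N_k}=(1-\eps t)^k$ and
$\E(1-t)^{k-N_k}=(1-pt)^k$, and substitute $u=t$, $u=\eps t$, and $u=pt$,
respectively. The result is
\[
D_k=h(\eps)-\int_0^1\big(1-(1-u)^k\big)g(u)\dd u\,.
\]

By convexity, $|\ln(1-u/c)|\ge|\ln(1-u)|/c$ for $u<c<1$. Since $p+\eps=1$,
this shows that $g\ge0$. The function $g$ is also bounded, because the terms
of order $1/u$ cancel at $u=0$. Letting $k\to\infty$ gives
$\int_0^1g=h(\eps)$, and so
\begin{align}\label{eq:Dint}
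D_k=\int_0^1(1-u)^kg(u)\dd u\,.
\end{align}
This sequence is positive and decreasing.

ii. Since $A(z)\le z$ on $[0,1]$, we have $1-u\le\alpha(1-u)<1$. So $\gamma$
is finite, increasing, and concave, and $\gamma(0)=0$. Summing \eqref{eq:Dint}
gives
\[
H_k=\int_0^1\frac{1-(1-u)^k}{u}\,g(u)\dd u\ge\gamma(k)\,.
\]
From $\E\,\alpha(1-u)^{S_k}=(1-u)^k$ we get $\E\gamma(S_k)=H_k$, and also
\begin{align*}
&\E[\gamma(S_k+1)-\gamma(S_k)]\\
&\qquad=\int_0^1(1-u)^k\,\frac{1-\alpha(1-u)}{u}\,g(u)\dd u\le D_k\,.
\end{align*}
For $k\ge1$, concavity and $S_k\ge k$ give $\gamma(S_k)\le\gamma(k)S_k/k$.
Taking expectations, $H_k\le(1+d\eps)\gamma(k)$.

iii. Let $\{u_n\}$ be a Poisson point process on $(0,1)$ with intensity
$g(u)/u$, and set $T=\prod_n\alpha(1-u_n)$. The formula for the Laplace
functional of a Poisson process gives $\E T^r=e^{-\gamma(r)}$ for $r>0$. By
dominated convergence, $\Pr(T>0)=\lim_{r\downarrow0}e^{-\gamma(r)}=1$.
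\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:shift}]
Write $N=N_k=S_k-k$, $B=\ind\{\xi\ge1\}$, and $t=\Pr(B=1)$. We first show that
$\xi=B$ is the worst case. For $0\le n\le k+1$,
\begin{align*}
w(n)&\defeq\Pr(B=1|N+B=n)\\
&=\frac{tpn}{tpn+(1-t)\eps(k+1-n)}\,.
\end{align*}
This is nondecreasing in $n$, and it stays so if we put $w(n)=1$ for $n>k+1$.
By Gibbs' inequality,
\begin{align*}
&H(B|N+\xi)\\
&\quad\le-\E[B\ln w(N+\xi)+(1-B)\ln(1-w(N))]\\
&\quad\le-\E[B\ln w(N+1)+(1-B)\ln(1-w(N))]\\
&\quad=H(B|N+B)\,.
\end{align*}
So $I(B;N+\xi)\ge J(t)\defeq I(B;N+B)$.

By \eqref{eq:Dinfo}, $J(\eps)=D_k$. It remains to compare two input
distributions on one binary-input channel, in the spirit of \cite{MR}. We show
that $J(t)\ge\theta J(\eps)$, where
\[
\theta\defeq\frac{t\ln(1/t)}{\eps\ln(1/\eps)}
\ge\frac{0.55\ln(1/0.55)}{0.1\ln10}>1.4\,.
\]
With $x_n=\Pr(N=n-1)/\Pr(N=n)$, we have
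\begin{gather*}
J(t)=\eps^k\,t\ln(1/t)+\sum_{n=0}^k\Pr(N=n)\,\phi_t(x_n)\,,\\
\phi_t(x)\defeq tx\ln x-(1-t+tx)\ln(1-t+tx)\,.
\end{gather*}
The first term cancels in $J(t)-\theta J(\eps)$. It therefore suffices to
prove that $\psi\defeq\phi_t-\theta\phi_\eps$ is nonnegative on $[0,\infty)$.
We compute
\[
\phi_t'(x)=t\ln\frac{x}{1-t+tx},\quad
\phi_t''(x)=\frac{t(1-t)}{x(1-t+tx)}\,.
\]
Thus $\psi(1)=\psi'(1)=0$, and $\psi'(x)\to0$ as $x\to\infty$ by the choice of
$\theta$. So $\psi''$ vanishes at some $x_*>1$. Since $t>\eps$, the ratio
$\phi_t''/\phi_\eps''$ is strictly decreasing. Hence $\psi''>0$ on $(0,x_*)$
and $\psi''<0$ on $(x_*,\infty)$. It follows that $\psi'\le0$ on $(0,1]$ and
$\psi'\ge0$ on $[1,\infty)$, so $\psi\ge0$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Dob} R.~L. Dobrushin, ``Shannon's theorems for channels with
synchronization errors,'' \emph{Probl. Inf. Transm.}, vol.~3, no.~4, 1967.
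\bibitem{LM} Z.~Liu and M.~Mitzenmacher, ``Codes for deletion and insertion
channels with segmented errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
no.~1, 2010.
\bibitem{AVG} M.~Abroshan, R.~Venkataramanan, and A.~Guill\'en i F\`abregas,
``Coding for segmented edit channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~64, no.~4, 2018.
\bibitem{WDA} F.~Wang, T.~M. Duman, and D.~Aktas, ``Capacity bounds and
concatenated codes over segmented deletion channels,'' \emph{IEEE Trans.
Commun.}, vol.~61, 2013.
\bibitem{MT} H.~Mirghasemi and A.~Tchamkerten, ``On the capacity of the
one-bit deletion and duplication channel,'' arXiv:1210.2704, 2012.
\bibitem{KM} Y.~Kanoria and A.~Montanari, ``Optimal coding for the deletion
channel with small deletion probability,'' arXiv:1104.5546, 2011.
\bibitem{Pap} D.~Papailiopoulos, ``Binary deletion channel capacity to within
one hundredth of a bit,'' arXiv:2609.19412, 2026.
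\bibitem{Mit} M.~Mitzenmacher, ``Capacity bounds for sticky channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.
\bibitem{Kov} M.~Kova\v{c}evi\'c, ``Exact capacity results for sticky
channels,'' arXiv:2607.28281, 2026.
\bibitem{CR} M.~Cheraghchi and J.~Ribeiro, ``Sharp analytical capacity upper
bounds for sticky and related channels,'' arXiv:1806.06218, 2018.
\bibitem{BPCR} C.~Bouette, S.~Pearson, R.~Con, and J.~Ribeiro, ``Capacity of
additive-noise sticky channels,'' arXiv:2608.01433, 2026.
\bibitem{RA} M.~Ramezani and M.~Ardakani, ``On the capacity of duplication
channels,'' \emph{IEEE Trans. Commun.}, vol.~61, 2013.
\bibitem{AG} K.~A.~S. Abdel-Ghaffar, ``Capacity per unit cost of a discrete
memoryless channel,'' \emph{Electron. Lett.}, vol.~29, 1993.
\bibitem{Kne} C.~Knessl, ``Integral representations and asymptotic expansions
for Shannon and Renyi entropies,'' \emph{Appl. Math. Lett.}, vol.~11, 1998.
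\bibitem{MR} E.~E. Majani and H.~Rumsey, ``Two results on binary-input
discrete memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory},
1991.
\end{thebibliography}

\end{document}
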